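\documentclass[11pt]{article}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ssd}{\succcurlyeq_{\rm ssd}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dir}{Dirichlet}
\DeclareMathOperator{\Bet}{Beta}

\title{Joint Gaussian-Dirichlet Posterior Dominance and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osband and Van Roy showed that the Dirichlet posterior for the mean of observations in $[0,1]$ second order stochastically dominates a Gaussian posterior with the same mean.
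We determine how far this extends to vector observations $v_1,\dots,v_S\in\Real^d$.
A Gaussian covariance $C$ works for every Dirichlet posterior of total count $n>0$ if and only if $C\succeq\sigma_n^2(v_i-v_j)(v_i-v_j)^\top$ for all $i,j$, where $\sigma_n=\Gamma(\frac{n+1}2)/(\sqrt8\,\Gamma(\frac n2+1))$.
In particular, a single Gaussian that serves all value vectors at once needs about $S/2$ times the scalar variance.
For the distribution function of a Dirichlet process whose base measure is not purely atomic, no Gaussian process with the same mean works, however large its covariance.
\end{abstract}

\section{Introduction}

Fix $S\ge2$ outcomes $v_1,\dots,v_S\in\Real^d$, and suppose that their unknown probabilities have law $P\sim\Dir(\alpha)$ with $\alpha\in(0,\infty)^S$.
Throughout the paper we write
\[
n=\sum_{i=1}^S\alpha_i,\qquad X=\sum_{i=1}^SP_iv_i,\qquad \mu=\Exp[X]=\frac1n\sum_{i=1}^S\alpha_iv_i .
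\]
An observation of $v_i$ adds one to $\alpha_i$, so this notation covers the prior and all of its posteriors.
A second learner treats the same observations as an unknown mean plus $N(0,\Sigma)$ noise.
If that learner starts from $N(\mu,\Sigma/n)$, then its posterior keeps this form, with the same updates to $\mu$ and $n$.

For $d=1$, outcomes in $[0,1]$ and $n\ge2$, \citet{ovr} proved that $X\ssd N(\mu,1/n)$, where $\ssd$ is second order stochastic dominance.
Comparisons of this kind justify the use of Gaussian noise in place of Dirichlet samples in reinforcement learning \citep{deep}.
Their theorem concerns one real quantity at a time.
Often, though, many quantities depend on the same $P$: several value functions, several objectives, or a whole distribution function.

We ask which Gaussian vectors can stand in for all of these jointly.
Theorem~\ref{thm:main} identifies exactly the covariances that work for all posteriors of count $n$, for every dimension, every set of outcomes and every $n>0$.
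It shows that the variance needed can grow linearly in $d$ or in $S$.
Theorem~\ref{thm:single} shows that, once every outcome has been seen, tuning the covariance to the data saves at most a constant factor.
Theorem~\ref{thm:dp} shows that for the distribution function of a Dirichlet process the comparison is impossible.

The closest earlier results pass through sub-Gaussian bounds.
\citet{ma} showed that a Beta law of count $n$ has variance proxy $1/(4(n+1))$, and the Beta reduction of \citet{ovr} extends this to every projection of $X$; see \citet{perrault} for finer exponential bounds.
Sub-Gaussian bounds imply convex comparisons up to a constant factor.
In dimension one the sharp factor is $\sqrt{\pi/2}$ \citep{zhang}, which yields the variance $\pi/(8(n+1))$.
In higher dimensions a universal factor exists \citep{vh,st}, and the value $\pi/\sqrt2$ from \citeauthor{immse} yields the sufficiency half of Theorem~\ref{thm:main} with $\pi^2/(8(n+1))$ in place of $\sigma_n^2$.
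Another route combines the Stein identity of the Dirichlet law \citep{grr} with Gaussian interpolation \citep{slepian,npv}, and gives the constant $1/(4n)$.
Each of these is strictly larger than $\sigma_n^2$ for every $n>0$.
Our proof refines the last route and shows that the exact constant is the same in all dimensions.
This is a feature of the Dirichlet family: for general sub-Gaussian vectors the sharp constant already increases from $d=1$ to $d=2$ \citep{zhang}.

\section{Stochastic dominance for vectors}

This section fixes the ordering that we use.
For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.
We write $|\cdot|$ for the Euclidean norm and $e_i$ for the standard basis vectors.

\begin{definition}[Joint second order stochastic dominance]
For integrable random vectors $X,Y$ in $\Real^d$, we write $X\ssd Y$ if $\Exp[\psi(X)]\ge\Exp[\psi(Y)]$ whenever $\psi:\Real^d\to\Real$ is concave and non-decreasing in each coordinate.
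\end{definition}

\begin{proposition}[Equal means]
\label{prop:equiv}
If $\Exp[X]=\Exp[Y]$, then each of these conditions implies the other two:
\begin{enumerate}[noitemsep]
\item $X\ssd Y$.
\item $\Exp[f(X)]\le\Exp[f(Y)]$ for all smooth convex $f$ with bounded first and second derivatives.
\item $\Exp[f(X)]\le\Exp[f(Y)]$ for all convex $f:\Real^d\to\Real$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $1\Rightarrow2$, take $\psi(x)=L\one^\top x-f(x)$ with $L$ large.
For $2\Rightarrow3$, a convex function is an increasing limit of finite maxima of affine functions, and each such maximum is a uniform limit of its Gaussian smoothings.
For $3\Rightarrow1$, take $f=-\psi$.
\end{proof}

With equal means, then, the ordering is preserved by affine maps and by $L^1$ limits.
It cannot be checked one coordinate at a time, nor in general one projection at a time \citep{eh}.
As in \citet{ovr}, all of our Gaussians have the same mean as $X$, so the covariance is the only choice to be made.

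\begin{definition}[Valid covariance]
A matrix $C\succeq0$ is valid for $X$ if $X\ssd N(\Exp[X],C)$.
\end{definition}

\section{Joint Gaussian-Dirichlet dominance}

Our main result is an exact description of the valid covariances.
Its proof is in Section~\ref{sec:main}.

\begin{theorem}[Gaussian vs Dirichlet in every dimension]
\label{thm:main}
Fix $v_1,\dots,v_S\in\Real^d$ and $n>0$.
A matrix $C\succeq0$ is valid for $X$ for every $\alpha$ of total count $n$ if and only if
\begin{equation}
\label{eq:cond}
C\succeq\sigma_n^2\,(v_i-v_j)(v_i-v_j)^\top\quad\text{for all }i,j,
\qquad\text{where}\quad
\sigma_n=\frac{\Gamma\left(\frac{n+1}2\right)}{\sqrt8\;\Gamma\left(\frac n2+1\right)} .
\end{equation}
\end{theorem}

For invertible $C$, the condition says that the outcomes have Mahalanobis diameter at most $1/\sigma_n$.
A condition of the same shape calibrates Gaussian noise in differential privacy \citep{ntz}.
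We have $\sigma_n^2\to\pi/8$ as $n\to0$ and $\sigma_2^2=\pi/32$, and strict log-convexity of $\Gamma$ gives
\begin{equation}
\label{eq:sigma}
\frac1{4(n+1)}<\sigma_n^2<\frac1{4n}.
\end{equation}
For the two learners of the introduction, this has the following consequence.

\begin{corollary}[Posterior ordering for vector observations]
\label{cor:seq}
Fix a Dirichlet prior and a positive definite noise covariance $\Sigma$.
The Dirichlet posterior of the mean dominates the Gaussian posterior for every dataset if and only if $(v_i-v_j)^\top\Sigma^{-1}(v_i-v_j)\le4$ for all $i,j$.
\end{corollary}
\begin{proof}
The condition is equivalent to $\Sigma\succeq\frac14(v_i-v_j)(v_i-v_j)^\top$.
If it holds, then $C=\Sigma/n$ satisfies \eqref{eq:cond} by \eqref{eq:sigma}.
Conversely, take $k$ observations of each of $v_i$ and $v_j$.
Quadratic test functions give $\Sigma\succeq n\operatorname{Cov}(X)$.
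The right side equals $\frac1{n+1}\sum_l\alpha_l(v_l-\mu)(v_l-\mu)^\top$, which tends to $\frac14(v_i-v_j)(v_i-v_j)^\top$ as $k\to\infty$.
\end{proof}

So in the scalar setting the noise variance can be lowered from $1$ to $1/4$, and no lower, and the restriction $n\ge2$ can be dropped.
The next two examples show how quickly a joint comparison uses up this slack.

\begin{example}[Several objectives]
\label{ex:cube}
Let the outcomes be the points of $\{0,1\}^d$.
Subject to \eqref{eq:cond}, the least value of $\max_kC_{kk}$ is $d\,\sigma_n^2$.
\end{example}
\begin{proof}
The matrix $d\sigma_n^2I$ satisfies \eqref{eq:cond}.
Every $\epsilon\in\{-1,1\}^d$ is a difference of two outcomes, so \eqref{eq:cond} forces $\epsilon^\top C\epsilon\ge d^2\sigma_n^2$.
Averaging over $\epsilon$ gives $\tr C\ge d^2\sigma_n^2$.
\end{proof}

\begin{example}[All value vectors at once]
\label{ex:simplex}
Let $v_i=e_i$, so that $X=P$.
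Subject to \eqref{eq:cond}, the least value of $\max_{u\in[0,1]^S}u^\top Cu$ is $\frac2S\lfloor S^2/4\rfloor\,\sigma_n^2$.
This is at most $1/n$ for all $n$ if and only if $S\le8$.
\end{example}
\begin{proof}
The objective and the constraint set are convex and invariant under permutations, so we may take $C=a(I-\one\one^\top/S)+b\one\one^\top$ with $a,b\ge0$.
Then \eqref{eq:cond} reads $a\ge2\sigma_n^2$, and $b=0$ is optimal.
The maximum over $u$ is attained at a vertex, and a vertex with $k$ ones gives $ak(S-k)/S$.
The last claim follows from \eqref{eq:sigma}.
\end{proof}

Theorem~\ref{thm:main} asks one covariance to serve all posteriors of a given count.
One might hope to avoid the growth in these examples by choosing $C$ after seeing the data.
The next result rules this out.

\begin{theorem}[Lower bound for a single posterior]
\label{thm:single}
Fix $\alpha$.
If $C$ is valid for $X$, then
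\begin{equation}
\label{eq:single}
C\succeq\frac{(v_i-\mu)(v_i-\mu)^\top}{6\,(n+\log(n/\alpha_i))}\qquad\text{for all }i.
\end{equation}
If moreover $\min_i\alpha_i\ge1/e$, then $12\,C$ satisfies \eqref{eq:cond}.
\end{theorem}

Our last result concerns the Dirichlet process \citep{ferguson}.
Given $n>0$ and a distribution function $F_0$ on $\Real$, this is the random distribution function $F$ whose increments over any finite partition into intervals are Dirichlet, with parameters $n$ times the increments of $F_0$.
Each value $F(x)$ dominates $N(F_0(x),\sigma_n^2)$, and the centered and rescaled posterior converges to a Brownian bridge \citep[see][]{rv}.
This suggests that a sufficiently inflated Gaussian process should work for the whole of $F$, but none does.

\begin{theorem}[No Gaussian process for the Dirichlet process]
\label{thm:dp}
Let $n>0$.
\begin{enumerate}[label=(\alph*),noitemsep]
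\item If $F_0$ is not purely atomic, then there is no Gaussian process $(Y(x))_{x\in\Real}$ with mean $F_0$ such that $(F(x_j))_{j\le d}\ssd(Y(x_j))_{j\le d}$ for all finite sets of points $x_1,\dots,x_d$.
\item Let $k\ge1$ and suppose that $F_0(x_j)=j/2^k$ for $1\le j<2^k$.
As $C$ ranges over the covariances valid for $(F(x_j))_j$,
\[
\frac1{500}\cdot\frac{k^2}{n+k}\;\le\;\inf_C\max_jC_{jj}\;\le\;\frac{k^2}{n+k}.
\]
\end{enumerate}
\end{theorem}

Part (a) assumes no regularity of $Y$ and no bound on its variances.
If it applies to a prior, then it applies to every posterior, since observations only add atoms to the base measure.
Theorems~\ref{thm:single} and~\ref{thm:dp} are proved in Section~\ref{sec:lower}.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

The extreme case is a posterior divided evenly between two outcomes.
Accordingly, let $W_*=2B-1$ with $B\sim\Bet(n/2,n/2)$.
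Its density is proportional to $(1-w^2)^{n/2-1}$, and so
\begin{equation}
\label{eq:abs}
\Exp|W_*|=\frac2n\cdot\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2)}=2\sigma_n\sqrt{2/\pi}.
\end{equation}
This already gives necessity.
For $u\in\Real^d$, the test function $|u^\top(x-\mu)|$ shows that a valid $C$ satisfies $\Exp|u^\top(X-\mu)|\le\sqrt{2/\pi}\,\sqrt{u^\top Cu}$.
Let $\alpha\to\frac n2(e_i+e_j)$ with $i\ne j$.
The bounded vector $X-\mu$ converges in law to $\frac12W_*(v_i-v_j)$, so \eqref{eq:abs} gives $\sigma_n|u^\top(v_i-v_j)|\le\sqrt{u^\top Cu}$.
This is \eqref{eq:cond}.

For sufficiency we move from the Gaussian to $X$ along a path, normalized so that the first absolute moment stays constant in the extreme case.
The derivative of a convex expectation along the path is governed by the covariance of one observation under $P$,
\[
T(P)=\sum_{i=1}^SP_i(v_i-X)(v_i-X)^\top .
\]
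Bounding $T(P)$ pointwise leads to $1/(4n)$.
To reach $\sigma_n^2$ we bound its conditional expectation given a noisy view of $X$.
Section~\ref{sec:beta} does this for two outcomes by a maximum principle, Section~\ref{sec:dir} reduces the general case to two outcomes, and Section~\ref{sec:gauss} carries out the interpolation.

We use the representation $P=\gamma/\bar\gamma$, where the $\gamma_i\sim{\rm Gamma}(\alpha_i,1)$ are independent and $\bar\gamma=\sum_i\gamma_i$ is independent of $P$.
It gives a short proof of the following known identity \citep[see][]{grr}.

\begin{lemma}[Dirichlet integration by parts]
\label{lem:stein}
For every $C^1$ function $g:\Real^d\to\Real$,
\[
n\,\Exp[(X-\mu)g(X)]=\Exp[T(P)\nabla g(X)].
\]
\end{lemma}
\begin{proof}
Put $h(\gamma)=g(X)$.
Both $h$ and $\gamma_i\partial_ih=P_i(v_i-X)^\top\nabla g(X)$ are bounded, so integration by parts gives $\Exp[(\gamma_i-\alpha_i)h]=\Exp[\gamma_i\partial_ih]$.
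Since $\Exp[\gamma_i\mid P]=nP_i$, this reads
\[
\Exp[(nP_i-\alpha_i)g(X)]=\Exp[P_i(v_i-X)^\top\nabla g(X)].
\]
Multiply by $v_i$, sum over $i$, and use $\sum_iP_iv_i(v_i-X)^\top=T(P)$.
\end{proof}

\subsection{Tilted Beta vs symmetric Beta}
\label{sec:beta}

Write $q(w)=1-w^2$, and for $t\ge0$ define
\begin{equation}
\label{eq:r}
r(t)=\frac{\Exp\bigl[q(W_*)\,e^{-tW_*^2/2}\bigr]}{\Exp\bigl[e^{-tW_*^2/2}\bigr]}\in(0,1).
\end{equation}
The derivative $r'(t)$ is half the variance of $q(W_*)$ under the tilted law, so $r$ is non-decreasing.
The key step is that no combination of asymmetry and linear tilting can increase this ratio.

\begin{lemma}[The symmetric Beta is extremal]
\label{lem:beta}
Let $W=2B-1$ with $B\sim\Bet(a,b)$, where $a,b>0$ and $a+b=n$.
For all $\theta\in\Real$ and $t\ge0$,
\[
Q(\theta,t):=\frac{\Exp\bigl[q(W)\,e^{\theta W-tW^2/2}\bigr]}{\Exp\bigl[e^{\theta W-tW^2/2}\bigr]}\le r(t).
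\]
\end{lemma}
\begin{proof}
Let $\langle\cdot\rangle$ denote expectation under the tilted law, write $q=q(W)$, and put $m=\langle W\rangle$.
The function $Q=\langle q\rangle$ is smooth with values in $(0,1)$, and $\langle W^2\rangle=1-Q$.
Differentiating in $\theta$ and in $t$ gives
\begin{equation}
\label{eq:moments}
\langle qW\rangle=Q_\theta+mQ,\qquad \langle qW^2\rangle=Q(1-Q)-2Q_t .
\end{equation}
Apply Lemma~\ref{lem:stein} to the outcomes $1,-1$, for which $X=W$ and $T(P)=q$, with the function $g(w)=(w-m)e^{\theta w-tw^2/2}$.
Since $\langle W-m\rangle=0$, the term containing $\mu$ vanishes, and we obtain
\[
n(1-Q-m^2)=\bigl\langle q\,\{1+(W-m)(\theta-tW)\}\bigr\rangle .
\]
By \eqref{eq:moments} the right side is $Q+(\theta+tm)Q_\theta+2tQ_t-tQ(1-Q-m^2)$.
Hence
\begin{equation}
\label{eq:pde}
2tQ_t+(\theta+tm)Q_\theta=(n+tQ)(1-Q-m^2)-Q .
\end{equation}
Let $G(t,x)=(n/x+t)(1-x)-1$, which is strictly decreasing in $x\in(0,1)$.
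Divide \eqref{eq:pde} by $Q$ and discard the non-positive term containing $m^2$.
When $a=b$ and $\theta=0$ we have $m=0$ and $Q=r$, so nothing is discarded.
Thus
\begin{equation}
\label{eq:compare}
2t\,\frac{Q_t}Q+(\theta+tm)\frac{Q_\theta}Q\le G(t,Q),
\qquad
2t\,\frac{r'}r=G(t,r).
\end{equation}

Suppose that $Q/r>1$ somewhere on a strip $\Real\times[0,t_0]$ with $t_0>0$.
We have $Q(\theta,0)\to0$ as $\theta\to\pm\infty$, because the tilted law concentrates at $\pm1$.
On the strip, $Q(\theta,t)\le e^{t_0/2}Q(\theta,0)$ and $r(t)\ge r(0)$, so $Q/r$ attains its maximum at some point $(\theta,t)$.
At this point $Q>r$ and $Q_\theta=0$.
Also $t\,(Q_t/Q-r'/r)\ge0$: this is trivial if $t=0$, and otherwise follows by comparison with smaller $t$.
Now \eqref{eq:compare} gives $0\le G(t,Q)-G(t,r)<0$, a contradiction.
\end{proof}

\subsection{Dirichlet vs tilted Beta}
\label{sec:dir}

The next lemma removes the dependence on both $d$ and $S$.

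\begin{lemma}[Covariance under a Gaussian tilt]
\label{lem:dir}
Suppose that $|v_i-v_j|\le2$ for all $i,j$.
Let $\omega(x)=\exp(y^\top x-t|x|^2/2)$ with $y\in\Real^d$ and $t\ge0$.
Then
\[
\Exp[T(P)\,\omega(X)]\preceq r(t)\,\Exp[\omega(X)]\,I .
\]
\end{lemma}
\begin{proof}
For $z\in\Real^S$ put
\[
V(z)=\Exp\Bigl[\Bigl\{\sum_iP_iz_i^2-\Bigl(\sum_iP_iz_i\Bigr)^2\Bigr\}\,\omega(X)\Bigr].
\]
The weight $\omega(X)$ does not involve $z$, so $V$ is a convex quadratic form, and it is unchanged when a constant is added to every $z_i$.
For a unit vector $u$ we have $u^\top\Exp[T(P)\omega(X)]u=V((u^\top v_i)_i)$, and the numbers $u^\top v_i$ lie in an interval of length $2$.
It therefore suffices to prove $V(z)\le r(t)\Exp[\omega(X)]$ at the vertices of $[-1,1]^S$.

Fix a vertex and let $A=\{i:z_i=1\}$.
If $A$ or its complement is empty, then $V(z)=0$.
Otherwise $V(z)=\Exp[q(W)\omega(X)]$, where $W=2\sum_{i\in A}P_i-1$ is as in Lemma~\ref{lem:beta}.
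Set $X_A=\sum_{i\in A}\gamma_iv_i/\sum_{i\in A}\gamma_i$, and define $X_{A^c}$ likewise.
Normalized Gamma weights are independent of their sum, so $(X_A,X_{A^c})$ is independent of $W$.
Moreover
\[
X=\xi+W\eta,\qquad \xi=\tfrac12(X_A+X_{A^c}),\qquad \eta=\tfrac12(X_A-X_{A^c}),
\]
and $|\eta|\le1$ because the convex hull of the outcomes has diameter at most $2$.
With $\theta=\eta^\top(y-t\xi)$,
\[
\omega(X)=\omega(\xi)\exp\bigl(\theta W-t|\eta|^2W^2/2\bigr).
\]
Conditionally on $(\xi,\eta)$, Lemma~\ref{lem:beta} and the monotonicity of $r$ give
\[
\Exp[q(W)\omega(X)\mid\xi,\eta]\le r(t|\eta|^2)\,\Exp[\omega(X)\mid\xi,\eta]\le r(t)\,\Exp[\omega(X)\mid\xi,\eta].
\]
Taking expectations finishes the proof.
\end{proof}

\subsection{Gaussian vs Dirichlet}
\label{sec:gauss}

\begin{lemma}[Isotropic dominance]
\label{lem:gauss}
If $|v_i-v_j|\le2$ for all $i,j$, then $4\sigma_n^2I$ is valid for $X$.
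\end{lemma}
\begin{proof}
Translate the outcomes so that $\mu=0$.
Let $Z\sim N(0,I)$ be independent of $(P,W_*)$, and for $s\ge0$ define
\[
\ell(s)=\Exp|sW_*+Z_1|,\qquad U_s=\frac{sX+Z}{\ell(s)} .
\]
Then $U_0=\sqrt{\pi/2}\,Z$, and $U_s\to X/\Exp|W_*|$ in $L^1$ as $s\to\infty$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
The function $\Exp|x+Z_1|=x(2\Phi(x)-1)+2\phi(x)$ has derivative $2\Phi(x)-1$.
Therefore $\ell'=\Exp[W_*(2\Phi(sW_*)-1)]$ and $\ell-s\ell'=2\Exp[\phi(sW_*)]>0$.
Lemma~\ref{lem:stein} for $W_*$, together with \eqref{eq:r}, gives
\begin{equation}
\label{eq:ell}
\ell'=\frac{2s}n\,\Exp[q(W_*)\phi(sW_*)]=\frac sn\,r(s^2)\,(\ell-s\ell').
\end{equation}

Let $f$ be smooth and convex with bounded first and second derivatives, and write $H=\nabla^2f(U_s)$.
Lemma~\ref{lem:stein}, applied conditionally on $Z$, and Gaussian integration by parts give
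\[
\Exp[X^\top\nabla f(U_s)]=\frac s{n\ell}\,\Exp[\tr(HT(P))],
\qquad
\Exp[Z^\top\nabla f(U_s)]=\frac1\ell\,\Exp[\tr H].
\]
Since $\frac d{ds}U_s=\{(\ell-s\ell')X-\ell'Z\}/\ell^2$, it follows from \eqref{eq:ell} that
\begin{equation}
\label{eq:deriv}
\frac d{ds}\Exp[f(U_s)]=\frac{s(\ell-s\ell')}{n\ell^3}\;\Exp\Bigl[\tr\Bigl(H\,\{T(P)-r(s^2)I\}\Bigr)\Bigr].
\end{equation}
By Bayes' rule, the law of $P$ given $sX+Z=x$ is its original law reweighted by $\exp(sx^\top X-s^2|X|^2/2)$.
So Lemma~\ref{lem:dir} gives $\Exp[T(P)\mid U_s]\preceq r(s^2)I$.
The matrix $H$ is positive semidefinite and is a function of $U_s$, so \eqref{eq:deriv} is non-positive.
Comparing the two ends of the path, $\Exp[f(X/\Exp|W_*|)]\le\Exp[f(\sqrt{\pi/2}\,Z)]$.
By \eqref{eq:abs} and Proposition~\ref{prop:equiv}, $X\ssd2\sigma_nZ$.
\end{proof}

Now let $C$ satisfy \eqref{eq:cond}.
If $C$ is invertible, the outcomes $2\sigma_nC^{-1/2}v_i$ have diameter at most $2$.
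Applying Lemma~\ref{lem:gauss} to them and undoing the linear map shows that $C$ is valid.
If $C$ is singular, apply this to $C+\varepsilon I$ and let $\varepsilon\to0$.
Theorem~\ref{thm:main} is proved. \qed

\section{Proofs of Theorems \ref{thm:single} and \ref{thm:dp}}
\label{sec:lower}

Both lower bounds come from one event.
With probability at least $e^{-n}\alpha_i/n$, the Dirichlet vector puts most of its mass on outcome $i$, and a valid Gaussian must cover this possibility for every $i$.
Section~\ref{sec:atom} turns this into a bound on $C$.
For a distribution function the event is a large jump, and Section~\ref{sec:cdf} shows that jumps at different places are detected by orthogonal linear tests.
Section~\ref{sec:upper} gives the matching upper bound.

\subsection{One heavy outcome}
\label{sec:atom}

We use the stick-breaking identity of \citet{sethuraman}.
Let $B\sim\Bet(1,n)$, let $P'\sim\Dir(\alpha)$, and let $R$ be an index with $\Prob(R=i)=\alpha_i/n$, all independent.
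Then $Be_R+(1-B)P'\sim\Dir(\alpha)$.
Indeed, given $R=i$ this vector is $\Dir(\alpha+e_i)$, whose density relative to $\Dir(\alpha)$ is $np_i/\alpha_i$, and these densities average to $1$.

Let $C$ be valid, and fix $i$ and $u\in\Real^d$ with $z:=u^\top(v_i-\mu)>0$.
Put $\beta=1-1/e$ and $L=n+\log(n/\alpha_i)$, so that $\Prob(B\ge\beta,R=i)=e^{-L}$.
For $\lambda>0$, Proposition~\ref{prop:equiv} and Jensen's inequality over $P'$ give
\[
e^{\lambda^2u^\top Cu/2}\ge\Exp\bigl[e^{\lambda u^\top(X-\mu)}\bigr]\ge\Exp\bigl[e^{\lambda Bu^\top(v_R-\mu)}\bigr]\ge e^{\lambda\beta z-L}.
\]
The choice $\lambda=2L/(\beta z)$ yields $u^\top Cu\ge\beta^2z^2/(2L)\ge z^2/(6L)$.
Replacing $u$ by $-u$ covers $z<0$, and \eqref{eq:single} follows.

If every $\alpha_i\ge1/e$, then $\log(n/\alpha_i)\le1+\log n\le n$.
Thus $|u^\top(v_i-\mu)|^2\le12n\,u^\top Cu$ for all $i$ and $u$, and so $|u^\top(v_i-v_j)|^2\le48n\,u^\top Cu$.
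Multiplying by $\sigma_n^2<1/(4n)$ completes the proof of Theorem~\ref{thm:single}. \qed

\subsection{Lower bound for distribution functions}
\label{sec:cdf}

From now on $d=S-1$, and $v_i$ has $j$th coordinate $1$ if $j\ge i$ and $0$ otherwise.
Thus $X_j=P_1+\dots+P_j$.
We test against a Hilbert matrix, as \citet{kp} did for triangular truncation.

\begin{lemma}[Cumulative sums]
\label{lem:cdf}
If $\alpha_i/n\ge\delta>0$ for all $i$ and $C$ is valid for $X$, then
\[
\max_jC_{jj}\ge\frac{(\log S)^2}{24\pi^2\,(n+\log(1/\delta))}.
\]
\end{lemma}
\begin{proof}
For $1\le i\le S$, let $u_i\in\Real^{S-1}$ have $j$th coordinate $1/(j-i+\frac12)$.
Extended by the same formula to all $j\in\mathbb Z$, these sequences have squared norm $\pi^2$, and partial fractions show that they are orthogonal.
Bessel's inequality gives $\sum_iu_iu_i^\top\preceq\pi^2I$.
By \eqref{eq:single} and the Cauchy--Schwarz inequality,
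\begin{equation}
\label{eq:trace}
\pi^2\tr C\ge\sum_iu_i^\top Cu_i\ge\frac{\bigl(\sum_iu_i^\top(v_i-\mu)\bigr)^2}{6S\,(n+\log(1/\delta))}.
\end{equation}
Let $h_m=\sum_{l=0}^{m-1}1/(l+\frac12)$, which is increasing in $m$ and at least $\log(2m+1)$.
Summing first over $i$, and using $0\le\mu_j\le1$,
\[
\sum_iu_i^\top(v_i-\mu)=\sum_{j=1}^{S-1}\bigl\{(1-\mu_j)h_j+\mu_jh_{S-j}\bigr\}
\ge\sum_{j=1}^{S-1}h_{\min(j,S-j)}
=\sum_{l=1}^{S-1}h_{\lceil l/2\rceil}
\ge\log S! .
\]
Since $\log S!\ge\frac S2\log S$ and $\tr C\le S\max_jC_{jj}$, the lemma follows from \eqref{eq:trace}.
\end{proof}

Taking $S=2^k$ and $\delta=2^{-k}$ gives the lower bound in Theorem~\ref{thm:dp}(b), because $(\log2)^2/(24\pi^2)>1/500$.

For part (a), suppose that such a process $Y$ exists.
The points of $(0,1)$ outside the range of $F_0$ are covered by its jump intervals, whose total length is less than $1$.
The range therefore has positive outer Lebesgue measure.
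It is the union over integers $M\geq 1$ of the sets
\[
A_M=\{F_0(x):\Var Y(x)\le M\},
\]
so some $A_M$ has outer measure $\varepsilon>0$.
For $0<\delta<\varepsilon/4$, choose a maximal subset $p_1<\dots<p_{S-1}$ of $A_M\cap[\delta,1-\delta]$ whose points are at least $\delta$ apart.
By maximality, $A_M$ is covered by $[0,\delta]$, $[1-\delta,1]$ and the intervals $[p_j-\delta,p_j+\delta]$.
Hence $S\ge\varepsilon/(2\delta)$.

Pick $x_j$ with $F_0(x_j)=p_j$ and $\Var Y(x_j)\le M$.
These points cut $\Real$ into $S$ intervals, each of $F_0$-mass at least $\delta$.
Lemma~\ref{lem:cdf} applies to $(F(x_j))_j$ and gives
\[
M\ge\frac{\{\log(\varepsilon/(2\delta))\}^2}{24\pi^2\,(n+\log(1/\delta))}.
\]
The right side tends to infinity as $\delta\to0$.
This contradiction proves part (a).

\subsection{Upper bound on a dyadic grid}
\label{sec:upper}

Let $S=2^k$ and $\alpha_i=n/S$.
We expand in the Haar basis, a device used for private range queries by \citet{xwg}.
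Let $J$ range over the dyadic blocks of $\{1,\dots,S\}$ of size at least $2$.
Let $\epsilon_J(i)$ be $1$ on the left half of $J$, $-1$ on its right half, and $0$ outside $J$.
Define $\Lambda_J\in\Real^{S-1}$ by $(\Lambda_J)_j=|J|^{-1}\sum_{i\le j}\epsilon_J(i)$.
Its entries lie in $[0,\frac12]$ and vanish for $j\notin J$.
Each index lies in $k$ blocks, so the matrix $K=\sum_J\Lambda_J\Lambda_J^\top$ has diagonal entries at most $k/4$.

The uniform distributions on the two halves of $J$ differ from the uniform distribution on $J$ by $\pm\epsilon_J/|J|$.
Telescoping over the blocks that contain $i$, and then taking cumulative sums, gives
\begin{equation}
\label{eq:haar}
v_i-\mu=\sum_J\epsilon_J(i)\Lambda_J .
\end{equation}
We deduce that two multiples of $K$ are valid.

First, $\sum_J\{\epsilon_J(i)-\epsilon_J(j)\}^2\le4k$, so \eqref{eq:haar} and the Cauchy--Schwarz inequality give $(v_i-v_j)(v_i-v_j)^\top\preceq4kK$.
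By Theorem~\ref{thm:main} and \eqref{eq:sigma}, the matrix $(k/n)K$ is valid.

Second, let the $Z_J$ be independent standard normals and put $Y=\mu+\sqrt{\pi/2}\sum_JZ_J\Lambda_J$.
Starting from the largest block, move to the left half of the current block $J$ if $Z_J>0$ and to the right half otherwise, until a single index $R$ remains.
Then $R$ is uniform and $\Exp[Z_J\mid R]=\sqrt{2/\pi}\,\epsilon_J(R)$, so $\Exp[Y\mid R]=v_R$ by \eqref{eq:haar}.
For convex $f$, two applications of Jensen's inequality give
\[
\Exp[f(X)]\le\Exp\Bigl[\sum_iP_if(v_i)\Bigr]=\Exp[f(v_R)]\le\Exp[f(Y)],
\]
so $(\pi/2)K$ is valid.

The smaller of these two matrices has diagonal entries at most $\min\{k^2/(4n),\,\pi k/8\}\le k^2/(n+k)$.
This completes the proof of Theorem~\ref{thm:dp}. \qed

{\small
\begin{thebibliography}{99}

\bibitem[arXiv:2612.49174(2026)]{immse}
Integrated minimum mean-square error and entropic optimal transport.
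Preprint, arXiv:2612.49174, Corollary 2.4.

\bibitem[Elton and Hill(1992)]{eh}
J.~Elton and T.~P. Hill.
Fusions of a probability distribution.
\emph{Annals of Probability}, 20, 1992.

\bibitem[Ferguson(1973)]{ferguson}
T.~S. Ferguson.
A Bayesian analysis of some nonparametric problems.
\emph{Annals of Statistics}, 1, 1973.

\bibitem[Gan et~al.(2017)]{grr}
H.~L. Gan, A.~R\"ollin and N.~Ross.
Dirichlet approximation of equilibrium distributions in Cannings models with mutation.
\emph{Advances in Applied Probability}, 49, 2017.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski.
The main triangle projection in matrix spaces and its applications.
\emph{Studia Mathematica}, 34, 1970.

\bibitem[Marchal and Arbel(2017)]{ma}
O.~Marchal and J.~Arbel.
On the sub-Gaussianity of the Beta and Dirichlet distributions.
\emph{Electronic Communications in Probability}, 22, 2017.

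\bibitem[Nikolov et~al.(2013)]{ntz}
A.~Nikolov, K.~Talwar and L.~Zhang.
The geometry of differential privacy: the sparse and approximate cases.
In \emph{ACM Symposium on Theory of Computing}, 2013.

\bibitem[Nourdin et~al.(2014)]{npv}
I.~Nourdin, G.~Peccati and F.~Viens.
Comparison inequalities on Wiener space.
\emph{Stochastic Processes and their Applications}, 124, 2014.

\bibitem[Osband and Van~Roy(2017)]{ovr}
I.~Osband and B.~Van~Roy.
Gaussian-Dirichlet posterior dominance in sequential learning.
arXiv:1702.04126, 2017.

\bibitem[Osband et~al.(2019)]{deep}
I.~Osband, B.~Van~Roy, D.~Russo and Z.~Wen.
Deep exploration via randomized value functions.
\emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Perrault et~al.(2024)]{perrault}
P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov, D.~Tiapkin and M.~Valko.
A new bound on the cumulant generating function of Dirichlet processes.
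arXiv:2409.18621, 2024.

\bibitem[Ray and van~der Vaart(2020)]{rv}
K.~Ray and A.~van~der Vaart.
On the Bernstein-von Mises theorem for the Dirichlet process.
arXiv:2008.01130, 2020.

\bibitem[Sethuraman(1994)]{sethuraman}
J.~Sethuraman.
A constructive definition of Dirichlet priors.
\emph{Statistica Sinica}, 4, 1994.

\bibitem[Slepian(1962)]{slepian}
D.~Slepian.
The one-sided barrier problem for Gaussian noise.
\emph{Bell System Technical Journal}, 41, 1962.

\bibitem[Song and Talagrand(2026)]{st}
A.~Song and M.~Talagrand.
A very short proof of the subgaussian convex-order comparison theorem.
arXiv:2610.07876, 2026.

\bibitem[van Handel(2025)]{vh}
R.~van Handel.
On the subgaussian comparison theorem.
arXiv:2512.18588, 2025.

\bibitem[Xiao et~al.(2011)]{xwg}
X.~Xiao, G.~Wang and J.~Gehrke.
Differential privacy via wavelet transforms.
\emph{IEEE Transactions on Knowledge and Data Engineering}, 23, 2011.

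\bibitem[Zhang(2026)]{zhang}
Y.~Zhang.
Sharp one-dimensional sub-Gaussian comparison in convex order.
arXiv:2604.26819, 2026.

\end{thebibliography}
}

\end{document}
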